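# NEWTON'S METHOD FOR REGULARIZED PHASE RECONSTRUCTION: A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a phase $\phi$ on $\mathbb R^n$ is sought by fitting $|\widehat{fe^{i\phi}}|^2$ to a target $g$ in the least-squares sense, with an $H^s$ penalty, where $f\in L^1\cap L^\infty$, $g\in L^1\cap L^2$ and $s>n/2$. Dobson proved that near a minimizer with uniformly positive definite Hessian, Newton's method converges in $L^2$ with order $2-n/(2s)$, provided that its trust-region shifts are at most proportional to the error. A short proof of this theorem is given. The misfit is written as an integral of exponentials of linear functions of $\phi$, which reduces the regularity estimates to scalar inequalities for $e^{it}$. Under the same hypotheses, the proof shows that the convergence is in fact quadratic.

**Short title** *Newton's method for phase reconstruction*

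## 1. Introduction.

A thin lens with transparency $f$ and phase profile $\phi$ produces, in the Fraunhofer approximation, the far-field intensity $|\widehat{fe^{i\phi}}|^2$. Finding a profile which produces a prescribed intensity is one form of the phase reconstruction problem. The optical background may be found in [1], and an account of numerical methods in [9].

Dobson [5] studied the least-squares formulation of this problem with a penalty on the $H^s$ norm of $\phi$, $s>n/2$. His main result [5, Theorem 4.1] concerns Newton's method with suitably bounded trust-region shifts, started near a minimizer whose Hessian is uniformly positive definite. It gives convergence in $L^2$ with order $r=(4s-n)/(2s)<2$. The obstacle is that the gradient of the misfit need not be Fréchet differentiable on $L^2$. To get around it, the proof in [5] uses explicit formulas for the adjoint derivatives, three regularity lemmas, a six-term expansion of the gradient remainder, and two Sobolev interpolation inequalities. It also needs an *a priori* $H^s$ bound on the iterates, which comes from the decrease of the objective. We know of no other proof.

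Here we replace these ingredients with two observations. First, the misfit has the form

$$\text{constant}+\operatorname{Re}\int e^{iL\phi}\,w,$$

with $L$ linear and $w$ an integrable weight. Differentiating in a direction $v$ just multiplies the integrand by $iLv$, so no product rule is needed. Second, the penalty makes the Hessian coercive in $H^s$. We may therefore test the Newton equation against the new error, which is a bounded function, and the $L^2$ norm of the gradient remainder never has to be estimated. The resulting argument gives order $2$ in place of $r$.

The tools are classical. The intensity is the Fourier transform of the autocorrelation of $fe^{i\phi}$, a standard fact of Fourier optics [1]. The error identity for Newton's method is that of Dennis and Schnabel [3, Theorem 5.2.1], on which Dobson's proof is also modeled. The passage from $L^2$ to $H^s$ coercivity is the usual argument with a Gårding inequality, and energy norms are used systematically for Newton's method by Deuflhard [4]. A mismatch between the norms of coercivity and of differentiability is known in optimal control as the two-norm discrepancy; see Ioffe [7] and the review in [6]. Closest in spirit is the work of Casas and Mateos [2], who obtain quadratic convergence from an $L^2$ neighborhood for problems with an $L^2$ penalty, using a smoothing property of the derivative of the remaining term. Quadratic rates are also known for Gauss–Newton in finite-dimensional phase retrieval with random measurements [8]. None of these convergence theorems is used below.

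Section 2 states the problem and derives the integral formula. Section 3 describes the iteration and proves the convergence theorem. The regularity estimates needed there are read off from the formula in the Appendix.

## 2. The regularized phase reconstruction problem.

We write $\hat h(\xi)=\int h(x)e^{-2\pi i x\cdot\xi}dx$ for the Fourier transform, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Throughout, the data satisfy

$$0\le f\in L^1\cap L^\infty(\mathbb R^n),\qquad 0\le g\in L^1\cap L^2(\mathbb R^n),\qquad s>\frac n2,\qquad \beta>0. \tag{1}$$

Let $H^s$ be the Hilbert space of real-valued functions for which

$$\|v\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat v(\xi)|^2d\xi$$

is finite. In the notation of [5], $\|v\|_{H^s}=\|B_sv\|_2$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\|v\|_2\le\|v\|_{H^s},\qquad \|v\|_\infty\le\|\hat v\|_1\le S\|v\|_{H^s}, \tag{2}$$

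where $S^2=\int(1+|\xi|^2)^{-s}d\xi<\infty$.

For a real measurable phase $\phi$, define the intensity and the misfit by

$$G[\phi]=|\widehat{fe^{i\phi}}|^2,\qquad J[\phi]=\frac12\|G[\phi]-g\|_2^2 .$$

The regularized problem is

$$\min_{\phi}\ J_\beta[\phi]=J[\phi]+\frac\beta2\|\phi\|_{H^s}^2. \tag{3}$$

Since $J_\beta=+\infty$ on $L^2\setminus H^s$, it makes no difference whether the minimum is taken over $L^2$ or over $H^s$.

Let $Y$ be the disjoint union of $\mathbb R^{2n}$ and $\mathbb R^{3n}$, with Lebesgue measure on each part.

LEMMA 2.1. *There are a complex-valued weight $w\in L^1(Y)$ and a linear map $L$, taking real measurable functions on $\mathbb R^n$ to real measurable functions on $Y$, such that*

$$J[\phi]=\frac12\|g\|_2^2+\operatorname{Re}\int_Y e^{iL\phi}\,w \tag{4}$$

*for every phase $\phi$, and*

$$\|Lv\|_\infty\le4\|v\|_\infty,\qquad \int_Y|Lv|^2|w|\le\Lambda\|v\|_2^2, \tag{5}$$

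*where $\Lambda=4\|f\|_1\|f\|_\infty(\|g\|_1+2\|f\|_2^2)$.*

*Proof.* Put $p(x,h)=f(x+h)f(x)$ and $\delta v(x,h)=v(x+h)-v(x)$. The autocorrelation of $fe^{i\phi}$ is

$$A(h)=\int p(x,h)\,e^{i\,\delta\phi(x,h)}dx .$$

It belongs to $L^1\cap L^\infty$, and $\hat A=G[\phi]$. Fubini's theorem gives $\int G[\phi]\,g=\int A\hat g$, and Plancherel's theorem gives $\|G[\phi]\|_2=\|A\|_2$. Hence

$$J[\phi]=\frac12\|g\|_2^2-\operatorname{Re}\int A\hat g\,dh+\frac12\int A\bar A\,dh .$$

Substituting the integral for $A$, we obtain (4) with

$$\begin{aligned}
w&=-p(x,h)\hat g(h), & Lv&=\delta v(x,h) &&\text{at }(x,h)\in\mathbb R^{2n},\\
w&=\tfrac12\,p(x,h)p(y,h), & Lv&=\delta v(x,h)-\delta v(y,h) &&\text{at }(x,y,h)\in\mathbb R^{3n}.
\end{aligned}$$

The weight is integrable because

$$|\hat g(h)|\le\|g\|_1,\qquad \int p(y,h)\,dy\le\|f\|_2^2,\qquad \iint p\,dx\,dh=\|f\|_1^2 .$$

The first bound in (5) is clear. For the second, use $|a-b|^2\le2a^2+2b^2$ twice:

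$$\int_Y|Lv|^2|w|\le(\|g\|_1+2\|f\|_2^2)\iint|\delta v|^2p\,dx\,dh,$$

and, with $z=x+h$,

$$\iint|\delta v|^2p\,dx\,dh\le4\iint v(x)^2f(x)f(z)\,dx\,dz\le4\|f\|_1\|f\|_\infty\|v\|_2^2 .\qquad\square$$

## 3. Convergence of Newton's method.

Let $\phi,u,v\in H^s$. Since $Lu$ and $Lv$ are bounded and $w$ is integrable, we may differentiate (4) under the integral sign in the directions $u$ and $v$:

$$DJ[\phi](v)=\operatorname{Re}\int_Y i\,Lv\,e^{iL\phi}w,\qquad D^2J[\phi](u,v)=-\operatorname{Re}\int_Y Lu\,Lv\,e^{iL\phi}w. \tag{6}$$

The derivatives of the regularized functional are then

$$DJ_\beta[\phi](v)=DJ[\phi](v)+\beta\langle\phi,v\rangle_{H^s},\qquad D^2J_\beta[\phi](u,v)=D^2J[\phi](u,v)+\beta\langle u,v\rangle_{H^s}.$$

By (2) and (5), they are respectively a bounded linear functional and a bounded symmetric bilinear form on $H^s$. In [5] they are written $\langle E_\beta[\phi],v\rangle$ and $\langle H_\beta[\phi]u,v\rangle$.

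The globalized Newton iteration of [5, (23)] is

$$\phi_{k+1}=\phi_k-(H_\beta[\phi_k]+\mu_kI)^{-1}E_\beta[\phi_k],$$

where $\mu_k\ge0$ is the trust-region shift. For $\phi_k\in H^s$ the gradient $E_\beta[\phi_k]$ is in general only in the dual of $H^s$. Thus the iteration means that $\phi_{k+1}=\phi_k+d_k$, where $d_k\in H^s$ solves

$$D^2J_\beta[\phi_k](d_k,v)+\mu_k\langle d_k,v\rangle=-DJ_\beta[\phi_k](v)\qquad\text{for all }v\in H^s. \tag{7}$$

As in [5], we assume that for a fixed constant $C_1>0$ the shifts satisfy

$$0\le\mu_k\le C_1\|\phi_k-\phi_*\|_2, \tag{8}$$

where $\phi_*$ is the minimizer under consideration. The pure Newton method, $\mu_k=0$, is included.

THEOREM 3.1. *Assume (1). Let $\phi_*$ be a solution of (3), and suppose that for some $\gamma>0$,*

$$D^2J_\beta[\phi_*](v,v)\ge\gamma\|v\|_2^2\qquad\text{for all }v\in H^s. \tag{9}$$

*Then there are constants $\epsilon,C>0$, depending only on $f,g,n,s,\beta,\gamma$ and $C_1$, with the following property. For every $\phi_0\in H^s$ with $\|\phi_0-\phi_*\|_2<\epsilon$ and every choice of shifts satisfying (8), equation (7) has a unique solution at each step, and*

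$$\|\phi_{k+1}-\phi_*\|_{H^s}\le C\|\phi_k-\phi_*\|_2^2\le\frac12\|\phi_k-\phi_*\|_2. \tag{10}$$

*In particular $\phi_k\to\phi_*$ in $H^s$ and in $L^2$, and for $r=(4s-n)/(2s)$,*

$$\|\phi_{k+1}-\phi_*\|_2\le C\epsilon^{2-r}\|\phi_k-\phi_*\|_2^r. \tag{11}$$

This contains [5, Theorem 4.1], whose conclusion is (11). Hypothesis (9) is the hypothesis [5, (26)], since the Hessian form is finite only on $H^s$. The starting points allowed there satisfy $\|\phi_0\|_{H^s}\le M$ for a given $M$, whereas our constants do not depend on any such bound.

*Proof.* Let $K=4S\Lambda$ be the constant of Lemma A.1, and set

$$c=\frac{\beta\gamma}{2(\gamma+\Lambda)},\qquad C=\frac{K+2C_1}{2c},\qquad \epsilon=\frac1{2C}.$$

Note that $K\epsilon\le c$. By (15) and (9),

$$\beta\|v\|_{H^s}^2\le D^2J_\beta[\phi_*](v,v)+\Lambda\|v\|_2^2\le\Big(1+\frac\Lambda\gamma\Big)D^2J_\beta[\phi_*](v,v),$$

that is, $D^2J_\beta[\phi_*](v,v)\ge2c\|v\|_{H^s}^2$.

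Write $e_k=\phi_k-\phi_*$, and suppose that $e_k\in H^s$ and $\|e_k\|_2<\epsilon$. Then (16) gives

$$D^2J_\beta[\phi_k](v,v)\ge(2c-K\epsilon)\|v\|_{H^s}^2\ge c\|v\|_{H^s}^2. \tag{12}$$

Since $\mu_k\ge 0$, the form $a_k(u,v)=D^2J_\beta[\phi_k](u,v)+\mu_k\langle u,v\rangle$ is an equivalent inner product on $H^s$. By the Riesz representation theorem, (7) has a unique solution.

We have $e_{k+1}=e_k+d_k$, and $DJ_\beta[\phi_*]=0$ because $\phi_*$ is a minimizer. Therefore

$$\begin{aligned}
a_k(e_{k+1},v)&=a_k(e_k,v)-DJ_\beta[\phi_k](v)+DJ_\beta[\phi_*](v)\\
&=\Big\{DJ[\phi_*](v)-DJ[\phi_k](v)+D^2J[\phi_k](e_k,v)\Big\}+\mu_k\langle e_k,v\rangle,
\end{aligned} \tag{13}$$

the penalty terms having canceled. Take $v=e_{k+1}$. Bound the left side below by (12), the braces by (17) with $\phi=\phi_k$ and $u=-e_k$, and the last term by (8) and (2). This yields

$$c\|e_{k+1}\|_{H^s}^2\le\Big(\frac K2+C_1\Big)\|e_k\|_2^2\,\|e_{k+1}\|_{H^s},$$

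which is the first inequality in (10). The second follows from $C\epsilon=\frac12$. Thus $e_{k+1}\in H^s$ and $\|e_{k+1}\|_2<\epsilon$, and the theorem follows by induction, with (11) a consequence of (10) and $r<2$. $\square$

In [5] the trust region is also required to make $J_\beta[\phi_k]$ nonincreasing. The proof above did not use this requirement. In fact it holds automatically, so it rules out none of the steps considered in the theorem.

COROLLARY 3.2. *Under the hypotheses of Theorem 3.1, with $c$ and $\epsilon$ as in its proof,*

$$J_\beta[\phi_{k+1}]\le J_\beta[\phi_k]-\frac c4\|\phi_{k+1}-\phi_k\|_{H^s}^2. \tag{14}$$

*Proof.* Write $d=d_k$. By (10), $\|d\|_2\le\frac32\epsilon$, so $K\|d\|_2\le\frac32c$. The penalty is quadratic, so (17) also holds with $J_\beta$ in place of $J$. Apply it with $u=td$ and $v=d$, and integrate over $0\le t\le1$:

$$J_\beta[\phi_k+d]-J_\beta[\phi_k]\le DJ_\beta[\phi_k](d)+\frac12D^2J_\beta[\phi_k](d,d)+\frac K6\|d\|_2^2\|d\|_{H^s}.$$

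By (7) and (12), the first two terms on the right add up to at most $-\frac c2\|d\|_{H^s}^2$. The third is at most $\frac c4\|d\|_{H^s}^2$. $\square$

As in [5], the result is local and requires $\beta>0$. The order of convergence in (10) is the same for all $s>n/2$ and $\beta>0$, but the constants $\epsilon$ and $C$ depend on both parameters.

## A. Appendix: regularity estimates.

The three estimates used in Section 3 follow from (5) and (6).

LEMMA A.1. *Assume (1), and let $K=4S\Lambda$. For all $\phi,u,v\in H^s$,*

$$|D^2J[\phi](v,v)|\le\Lambda\|v\|_2^2, \tag{15}$$

$$|D^2J[\phi+u](v,v)-D^2J[\phi](v,v)|\le K\|u\|_2\|v\|_{H^s}^2, \tag{16}$$

$$|DJ[\phi+u](v)-DJ[\phi](v)-D^2J[\phi](u,v)|\le\frac K2\|u\|_2^2\|v\|_{H^s}. \tag{17}$$

*Proof.* Inequality (15) is immediate from (6) and (5). For the other two, recall that $\|Lv\|_\infty\le4S\|v\|_{H^s}$, and that for real $t$,

$$|e^{it}-1|\le|t|,\qquad |e^{it}-1-it|\le\tfrac12t^2 .$$

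By (6), the Cauchy–Schwarz inequality and (5), the left side of (16) is at most

$$\int_Y|Lv|^2|e^{iLu}-1|\,|w|\le\|Lv\|_\infty\int_Y|Lu|\,|Lv|\,|w|\le4S\|v\|_{H^s}\,\Lambda\|u\|_2\|v\|_2 ,$$

and $\|v\|_2\le\|v\|_{H^s}$. The left side of (17) is at most

$$\int_Y|Lv|\,|e^{iLu}-1-iLu|\,|w|\le\frac12\|Lv\|_\infty\int_Y|Lu|^2|w|\le2S\Lambda\|v\|_{H^s}\|u\|_2^2 .\qquad\square$$

Estimate (17) is consistent with the failure of Fréchet differentiability found in [5, Appendix]. That failure concerns the $L^2$ norm of the gradient remainder. The last display tests the remainder only against bounded functions $v$, and this is all that (13) requires.
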